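# Quasi-Polynomial Candidate Sets for Qubit Hamiltonians with Low-Rank Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum version of low-rank binary quadratic maximization: finding the largest eigenvalue of a two-local Hamiltonian on $n$ qubits whose coupling matrix $Q\in\mathbb R^{3n\times 3n}$ has rank $r$. We assume that the $3\times3$ diagonal blocks of $Q$ are positive semidefinite (PSD). This covers every PSD matrix $Q$, and it covers couplings of arbitrary sign when the diagonal blocks vanish. If $\Gamma\ge1$ bounds the couplings and fields, a deterministic classical algorithm finds the eigenvalue to additive error $\varepsilon$ with $\exp(\mathrm{poly}(r,\log(2n\Gamma/\varepsilon)))$ real arithmetic operations. No spectral gap is required. For polynomially bounded coefficients and inverse-polynomial error, the time is quasi-polynomial up to polylogarithmic rank. The algorithm constructs a set of product states whose span contains a near-optimal state. The same set remains valid when the qubits interact with an arbitrary external system through the same $r$ collective operators, with coupling strength at most $\Gamma$. The condition on the diagonal blocks cannot be removed: without it, inverse-polynomial accuracy is NP-hard at rank one.

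## 1 Introduction

Maximizing a quadratic form over a discrete alphabet is NP-hard, but low rank makes it tractable. Stevens, Liao, Su, Hadjidimoulas, Li and Kyrillidis [1] maximize a rank-$r$ PSD form over the roots of unity by listing $O(rn^{2r-1})$ candidates, one of which is optimal. We ask whether a small candidate set still exists when the variables do not commute.

Let $\sigma_1,\dots,\sigma_{3n}$ list the Pauli operators of $n$ qubits, three per qubit. For a real symmetric matrix $Q$ and a vector $b\in\mathbb R^{3n}$, we consider

$$\mathrm{OPT}(Q,b):=\lambda_{\max}(H),\qquad H=\sum_{p,q}Q_{pq}\,\sigma_p\sigma_q+\sum_p b_p\,\sigma_p. \tag{1}$$

Equivalently, we seek the ground energy of $-H$. The $3\times 3$ diagonal block $Q_{ii}$ of qubit $i$ contributes only the constant $\operatorname{tr}Q_{ii}$. Up to a constant, every two-local qubit Hamiltonian has the form (1) with $Q_{ii}=0$. Using one Pauli operator per qubit gives the binary case of [1]. In general, (1) is QMA-complete at inverse-polynomial accuracy [6].

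The classical argument does not carry over. Optimal states are entangled, so one must search over superpositions. The field acting on a qubit is itself an operator, so there is no single direction to round to. Mean-field approximations miss fluctuation energies that are far larger than the accuracy we want.

We show that a candidate set exists nevertheless, provided that $Q_{ii}\succeq0$ for all $i$. Our main observation is an algebraic counterpart of the fact that a classical optimum lies on the boundary of a zonotope. The eigenvalue equation, iterated around an interior point of the corresponding convex body, forces the optimal state to have negligible weight near that point. The state therefore lives in small caps of the body. As the caps shrink, qubits freeze, with only a few exceptions.

### 1.1 Contributions

1. *A candidate set that is independent of the environment.* We construct $\exp(\mathrm{poly}(r,\log(2n\Gamma/\varepsilon)))$ product states whose span loses at most $\varepsilon$ in energy (Theorem 1). The set depends only on $r$ collective operators, $\Gamma$ and $\varepsilon$. It works for all couplings of norm at most $\Gamma$ that satisfy the diagonal condition, including couplings to an arbitrary external system.
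2. *An algorithm for couplings of either sign.* We solve (1) to error $\varepsilon$ within the same time bound when $Q$ has rank $r$ and $Q_{ii}\succeq0$ (Theorem 2). This includes frustrated antiferromagnets, such as Quantum Max-Cut with a low-rank weight matrix.
3. *Approximately low rank.* Because the exponent is polynomial in $r$, quasi-polynomial time extends to matrices with $Q_{ii}\succeq 0$ whose singular values decay stretched-exponentially (Corollary 3).
4. *Hardness without the diagonal condition.* For negative semidefinite $Q$ of rank one, the problem is NP-hard even with polynomially bounded coefficients and inverse-polynomial error (Theorem 4).

Our results concern qubits only, and we make no claim for larger local dimension. The polynomial in the exponent has very large degree. Whether fixed rank admits polynomial time remains open.

### 1.2 Related Works

Candidate enumeration for classical PSD forms of fixed rank is developed in [2, 3, 1]. Indefinite classical forms are treated in [4, 5].

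For quantum systems, Bansal, Bravyi and Terhal [7] give an approximation scheme on star graphs at fixed relative error. Brandão and Harrow [8] give product-state approximations whose error scales with the total interaction strength. Kim and Kuwahara [9] show that the unique gapped ground state of a fully connected model with couplings of order $1/n$ concentrates on few deviations from one product state. We also use subspaces with few deviations, but without a gap we need many reference states, chosen at many scales. A polynomial-time *quantum* algorithm for a class of Heisenberg models, including bipartite Quantum Max-Cut, appears in [13].

The closest result in spirit is the quasi-polynomial algorithm of Bravyi and Gosset [10] for fermionic impurity models, recently improved to polynomial time [11, 12]. Those algorithms rely on a bath of free fermions and a small interacting part. In (1), all qubits may interact with each other. To our knowledge, the published literature contains no subexponential algorithm for this class at inverse-polynomial accuracy.

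Our proofs borrow the volume argument of the ellipsoid method [14], the idea of covering a convex boundary by caps [15], the Weyl functional calculus [16], and perturbative gadgets [6].

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a coefficient vector, $\|\cdot\|$ for operator and Hilbert-space norms, and $\mathbb B$ for the closed unit ball. The triple of Pauli operators of qubit $i$ is $\sigma^{(i)}$. For Hermitian $O$, the spectral projector onto $O>t$ is $\mathbf 1[O>t]$. Running times count exact real arithmetic operations, square roots and comparisons.

### 2.2 Reformulation in collective operators

Given $A_1,\dots,A_n\in\mathbb R^{r\times3}$, let $S=(S_1,\dots,S_r)=\sum_iA_i\sigma^{(i)}$. Let $\mathcal H_0$ be any finite-dimensional Hilbert space, which we call the environment. We consider

$$H=H_0\otimes I+\sum_aC_a\otimes S_a+\sum_{a,b}G_{ab}\,I\otimes S_aS_b, \tag{2}$$

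where $H_0$ and the $C_a$ are Hermitian and $G$ is real symmetric.

Problem (1) is a special case with $\mathcal H_0=\mathbb C$. Let the rows of $A=[A_1\cdots A_n]$ be an orthonormal basis for the span of $b$ and the range of $Q$. Take $G=AQA^\top$ and $C=Ab$. There are at most $\operatorname{rank}Q+1$ rows, and $A_i^\top GA_i=Q_{ii}$.

### 2.3 Caps

For $B\subseteq[n]$, define

$$S^B=\sum_{i\in B}A_i\sigma^{(i)},\qquad Z_B=\sum_{i\in B}A_i\mathbb B,\qquad h_B(c)=\sum_{i\in B}|A_i^\top c|.$$

The convex body $Z_B$ is the set of possible expectations of $S^B$, and $h_B$ is its support function. For a vector $c$, put

$$\operatorname{dep}_c(y)=h_B(c)-c\cdot y,\qquad \operatorname{Cap}(B,c)=\{y\in Z_B:\operatorname{dep}_c(y)\le1\},\qquad N_{B,c}=h_B(c)-c\cdot S^B.$$

Write $A_i^\top c=\omega_i\nu_i$, with $\omega_i\ge0$ and $\nu_i$ a unit vector. If $\omega_i=0$, take $\nu_i=(0,0,1)$. Then $N_{B,c}=\sum_{i\in B}\omega_i(1-\nu_i\cdot\sigma^{(i)})$. We use the product eigenbasis of the operators $\nu_i\cdot\sigma^{(i)}$, and call a qubit *flipped* if its eigenvalue is $-1$.

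The apex $p=\sum_{i\in B}A_i\nu_i$ has depth zero. Contracting towards $p$ shows that, in any norm,

$$\operatorname{diam}\{y\in Z_B:\operatorname{dep}_c(y)\le\tau\}\le\tau\operatorname{diam}\operatorname{Cap}(B,c)\qquad(\tau\ge1). \tag{3}$$

### 2.4 Assumptions

**Assumption 1.** The data in (2) satisfy $\|A_i\|\le1$, $\|C_a\|\le\Gamma$, $\|G\|\le\Gamma$, and $A_i^\top GA_i\succeq0$ for all $i$ and $a$. Here $\Gamma\ge1$, and the target error satisfies $0<\varepsilon\le1$.

The operator $H_0$ is unrestricted. We do not assume general position, because a small perturbation provides it.

**Lemma 1 (Regularization).** *Let $d=r+3$. From $A,\Gamma,\varepsilon$ one can compute $\gamma\in(0,\varepsilon]$, an integer $L=\mathrm{poly}(r,\log(2n\Gamma/\varepsilon))$, and matrices $\tilde A_i\in\mathbb R^{d\times3}$ with the following properties.*

(a) *$\|\tilde A_i\|\le2$ and $2^L\ge\max\{d,n,\Gamma,1/\gamma\}$.*

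(b) *The first columns of any $d$ of the $\tilde A_i$ have determinant at least $2^{-L}$ in absolute value.*

(c) *Let $H$ satisfy Assumption 1. Form $\tilde H$ from $H_0$, the $\tilde A_i$, $\tilde C=(C,0,0,0)$ and $\tilde G=G\oplus2\gamma I_3$. Then $\|H-\tilde H\|\le\varepsilon/3$ and $\tilde A_i^\top\tilde G\tilde A_i\succeq\gamma I_3$.*

The proof is in Appendix A. We may enlarge $L$, and we take it larger than a sufficiently large absolute constant.

## 3 Rank-$r$ Algorithm

The algorithm explores a tree of caps. Each cap comes with a positive definite matrix $P$ that bounds its size. A qubit is retired once its contribution is no longer tiny relative to this bound.

> **Algorithm 1: Construction of the candidate set.**
>
> Replace the $A_i$ by the matrices of Lemma 1. Set
> $$J=10dL,\qquad\theta=\frac1{8J},\qquad\rho=\frac{\theta^2}{8},\qquad\eta=J^{-64}.$$
> Let $\mathcal E$ be a $(\rho/n)$-net of the unit sphere in $\mathbb R^d$. Start with $\mathcal S=\emptyset$, call Explore$([n],0,I/(4n)^2)$, and return $\mathcal S$.
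>
> **Explore$(B^-,c,P)$:**
> 1. Factor $P=R^\top R$ and set $B=\{i\in B^-:\|RA_i\|\le\eta\}$. Retire the *block* $B^-\setminus B$, and record the product basis that $c$ defines on it.
> 2. If $|B|<d$, this call is a leaf. Add to $\mathcal S$ every product state that has at most $\eta^{-2}$ flips in each block retired along the current path and is a computational basis state on $B$. Return.
> 3. For each $\hat e\in\mathcal E$, compute
> $$e=R^\top\hat e,\qquad\tilde c=(1-\theta)c+e/\theta,\qquad\kappa=(1-\theta)h_B(c)+h_B(e)/\theta-h_B(\tilde c).$$
> If $\kappa<1$, set $c'=\tilde c/(1-\kappa)$ and call
> $$\text{Explore}\big(B,\;c',\;(1-4\theta)P+ee^\top/\theta+\theta c'c'^\top\big).$$

**Theorem 1 (Candidate set).** *Algorithm 1 runs in time $\exp(\mathrm{poly}(r,\log(2n\Gamma/\varepsilon)))$. For every environment and every Hamiltonian (2) satisfying Assumption 1, some unit vector $\varphi\in\mathcal H_0\otimes\operatorname{span}\mathcal S$ has*
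$$\langle\varphi,H\varphi\rangle\ge\lambda_{\max}(H)-\varepsilon.$$

*Proof sketch.* The determinant of $P$ doubles at each level, so the tree has depth at most $J$ (Appendix B). Inside a cap, the collective operators of the active qubits nearly commute. We can therefore split an optimal state into pieces localized near grid points (Appendix C). Pieces at interior points are negligible (Appendix D). Each remaining piece lies in the cap of a child, where the retired qubits have few flips. Appendix E gives the full proof.

The theorem replaces $n$ qubits by a system of $\mathrm{poly}(r,\log(2n\Gamma/\varepsilon))$ qubits, and the replacement is chosen without looking at the environment.

**Theorem 2 (Rank-$r$ algorithm).** *Suppose that $Q$ has rank $r$, that $Q_{ii}\succeq0$ for all $i$, and that $\|Q\|,|b|\le\Gamma$. In time $\exp(\mathrm{poly}(r,\log(2n\Gamma/\varepsilon)))$, one can deterministically compute $\mathrm{OPT}(Q,b)$ to within $\varepsilon$. One also obtains a superposition of product states with energy at least $\mathrm{OPT}(Q,b)-\varepsilon$.*

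*Proof.* Apply Section 2.2 and Theorem 1 with error $\varepsilon/2$. Form the matrices $\mathbf M=(\langle\phi,\phi'\rangle)$ and $\mathbf H=(\langle\phi,H\phi'\rangle)$, indexed by $\phi,\phi'\in\mathcal S$. Each entry costs $\mathrm{poly}(n)$ operations. The largest energy in $\operatorname{span}\mathcal S$ is at most $t$ exactly when $t\mathbf M-\mathbf H\succeq0$. Symmetric Gaussian elimination decides this and returns a violating vector if there is one. Bisect on $t$ to accuracy $\varepsilon/2$. ∎

The output has Schmidt rank at most $|\mathcal S|$ across every cut. Theorem 2 applies to the following families, with arbitrary one-qubit fields.

- **Quantum Max-Cut.** A weight matrix $W$ with zero diagonal gives $Q=-\frac18W\otimes I_3$, of rank $3\operatorname{rank}W$. For example, squared distances between points of $\mathbb R^k$ have $\operatorname{rank}W\le k+2$.
- **Small vertex covers.** Any two-local Hamiltonian whose interaction graph has a vertex cover of size $k$ has $Q_{ii}=0$ and rank at most $6k$.
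- **PSD objectives.** The PSD forms of [1] with binary variables may be combined with arbitrary transverse fields. Attractive pairing models with $k$ separable channels give $Q\succeq0$ of rank at most $2k$.

## 4 Approximation Guarantees and Their Limits

### 4.1 Approximately low-rank couplings

**Corollary 3.** *Suppose that $Q_{ii}\succeq0$ and $\|Q\|,|b|\le\Gamma$. Given a symmetric rank-$r$ matrix $Q_r$ with $\|Q-Q_r\|\le\zeta\le\Gamma$, one can compute $\mathrm{OPT}(Q,b)$ to within $\varepsilon+6n^2\zeta$ in time $\exp(\mathrm{poly}(r,\log(2n\Gamma/\varepsilon)))$.*

*In particular, suppose the $j$-th singular value of $Q$ is at most $\Gamma e^{-j^\alpha}$ for a fixed $\alpha>0$. Then error $\varepsilon$ is attainable in time $\exp(\mathrm{polylog}(2n\Gamma/\varepsilon))$.*

*Proof.* The matrix $Q'=Q_r+\zeta\,\mathbf 1\mathbf 1^\top\otimes I_3$ has rank at most $r+3$ and PSD diagonal blocks. It also satisfies $\|Q-Q'\|\le2n\zeta$. For every real symmetric $E$, we have $\|\sum E_{pq}\sigma_p\sigma_q\|\le3n\|E\|$. Apply Theorem 2 to $Q'$. For the last claim, use an approximate spectral truncation of polylogarithmic rank with $\zeta=\varepsilon/(12n^2)$, and run the algorithm with error $\varepsilon/2$. ∎

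### 4.2 Negative diagonal blocks

Classically, a rank-one form $-(u\cdot z)^2$ with small integer weights and a linear term can be maximized by dynamic programming. Transverse fields change this.

**Theorem 4 (Hardness at rank one).** *There is a polynomial $q$ for which approximating $\mathrm{OPT}(Q,b)$ to within $1/q(n)$ is NP-hard. This holds even when $Q$ is negative semidefinite of rank one and all entries of $Q$ and $b$ are rationals of absolute value at most $q(n)$.*

The proof is in Appendix F. Low rank alone therefore does not give the running time of Theorem 2, unless NP has quasi-polynomial algorithms.

## Appendix A. Proof of Lemma 1

Set $\gamma=\varepsilon/(36n^2)$, append the three rows of $I_3$ to every $A_i$, and use $\tilde G$. This changes $H$ by at most $6\gamma n^2=\varepsilon/6$. Every diagonal block is now at least $2\gamma I_3$.

Choose an integer $M=\mathrm{poly}(r,n,\Gamma,1/\varepsilon)$ large enough that moving each entry of the $A_i$ by at most $2/M$ has three effects: $H$ changes by at most $\varepsilon/6$, each diagonal block changes by at most $\gamma$, and the norms stay at most 2. Round all entries to multiples of $1/M$. Then add $\tau(1,i,\dots,i^{d-1})^\top$ to the first column of the $i$-th matrix.

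Each determinant in (b) is a polynomial of degree $d$ in $\tau$, whose leading coefficient is a nonzero Vandermonde determinant. All its coefficients lie in $M^{-d}\mathbb Z$ and have absolute value at most $W=(4dn^d)^d$. Take $\tau=1/(2dWM^d)$, so that $\tau n^{d-1}\le1/M$. The lowest nonzero term is at least twice the sum of the others in absolute value. Hence the determinant has absolute value at least $\tau^dM^{-d}/2$, which gives $L$ as claimed. ∎

In Appendices B–E we work with the regularized instance and omit the tildes.

## Appendix B. Geometry of the Search Tree

**Lemma 2.** *Every call Explore$(B^-,c,P)$ has the following properties.*

(a) *Both $\operatorname{Cap}(B^-,c)$ and $\operatorname{Cap}(B,c)$ have diameter at most 1 in the norm $|Ry|$. Moreover, $|R^{-\top}c|\le\theta^{-1/2}$.*

(b) *The call has depth at most $J$, and $P\succeq\frac12P^\circ$ for the matrix $P^\circ$ of any ancestor.*

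(c) *A basis state on which $N_{B^-,c}\le1$ has at most $\eta^{-2}$ flips in $B^-\setminus B$.*

*Proof.* (a) At the root, $c=0$ and $Z_{[n]}$ has Euclidean diameter at most $4n$. At every call, a translate of $\operatorname{Cap}(B,c)$ lies in $\operatorname{Cap}(B^-,c)$: add $A_i\nu_i$ for each retired qubit.

For a child, consider the affine function

$$g(y)=(1-\theta)\operatorname{dep}_c(y)+\theta^{-1}\operatorname{dep}_e(y)=\kappa+\operatorname{dep}_{\tilde c}(y). \tag{4}$$

Its minimum on $Z_B$ is $\kappa$, and $\operatorname{Cap}(B,c')=\{y\in Z_B:g(y)\le1\}$. Let $w$ be a difference of two points of this cap. By (3), $w^\top Pw\le(1-\theta)^{-2}$. Also $|e\cdot w|\le\theta$ and $|c'\cdot w|\le1$. The child's matrix $P'$ therefore satisfies

$$w^\top P'w\le(1-4\theta)(1-\theta)^{-2}+2\theta\le1.$$

The bound on $c'$ follows from $P'\succeq\theta c'c'^\top$.

(b) Since $e^\top P^{-1}e=1$ and $d\le J$, we have $\det P'\ge(1-4\theta)^d(1+1/\theta)\det P\ge2\det P$. At a non-leaf call, apply Lemma 1(b) to $d$ indices in $B$. Hadamard's inequality gives $|\det R|\,2^{-L}\le\eta^d\le1$. The depth of this call is thus at most $2L+2d\log_2(4n)<J$. Finally, $P'\succeq(1-4\theta)P$ and $(1-4\theta)^J\ge\frac12$.

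(c) If $F$ is the flipped set, then $2\sum_{i\in F}\omega_i\le1$. So we remain in $\operatorname{Cap}(B^-,c)$ when the vectors $\nu_i$ with $i\in F$ are replaced by arbitrary unit vectors. For $i\in F$, choose a unit $u_i$ with $|RA_iu_i|=\|RA_i\|$. Part (a) gives $|\sum_{i\in F}\pm RA_iu_i|\le\frac12$ for all signs. Averaging the square over the signs gives $\sum_{i\in F}\|RA_i\|^2\le\frac14$. Each retired qubit has $\|RA_i\|>\eta$, which proves (c). ∎

## Appendix C. Localization Inside a Cap

Fix a non-leaf call and change coordinates by $R$. That is, replace $A_i,c,C,G$ by $RA_i,\;R^{-\top}c,\;R^{-\top}C,\;R^{-\top}GR^{-1}$. This leaves $H$ and the blocks $A_i^\top GA_i$ unchanged. Write $S,Z,N,\operatorname{Cap},\operatorname{dep}$ for the objects belonging to $(B,c)$, and set $\Pi=\mathbf 1[N\le1]$. In these coordinates,

$$\|A_i\|\le\eta\quad(i\in B),\qquad|c|\le\sqrt{8J},\qquad\operatorname{diam}\operatorname{Cap}\le1.$$

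### C.1 Products of exponentials

**Lemma 3.** *Let $\mu=J^{-63}$. In a pure product state on $B$ with $\langle S\rangle=y$, every real unit vector $t$ satisfies $\operatorname{Var}(t\cdot S)\le\mu(1+\operatorname{dep}(y))$.*

*Proof.* Let $x_i$ be the Bloch vectors, and let $g_i$ be the component of $A_i^\top t$ orthogonal to $x_i$. The variance is $v=\sum_i|g_i|^2$.

Choose a real $\beta$ with $|\beta|=1/(2\eta(1+|c|))$ and $\beta\,c\cdot\sum_iA_ig_i\ge0$. The vectors $(1-\beta^2|g_i|^2)x_i+\beta g_i$ lie in the unit ball. They define a point $y'\in Z$ with

$$|t\cdot(y'-y)|\ge|\beta|v-\beta^2\eta v,\qquad\operatorname{dep}(y')\le\operatorname{dep}(y)+\beta^2\eta|c|v.$$

By (3), $|y'-y|\le1+\operatorname{dep}(y)+\beta^2\eta|c|v$. Combining these bounds gives $v\le4\eta(1+|c|)(1+\operatorname{dep}(y))$. ∎

For a product $M=e^{u_1\cdot(S-s)}\cdots e^{u_k\cdot(S-s)}$ with $u_j\in\mathbb C^d$ and $s\in\mathbb R^d$, define the *length* as $\sum_j|u_j|$ and the *real part* as $\sum_j\operatorname{Re}u_j$.

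**Lemma 4.** *If $M$ has length at most $J^{30}$ and real part $\xi$, then*
$$\|M\Pi\|\le\exp\Big(2+\max_{y\in\operatorname{Cap}}\xi\cdot(y-s)\Big).$$

*Proof.* The shift by $s$ contributes only a scalar, so take $s=0$. We first show that a product $M'$ of length at most $J^{31}$ and real part $\xi'$ satisfies

$$\|M'\|\le\exp\max_{y\in Z}\big(\xi'\cdot y+1+\operatorname{dep}(y)\big). \tag{5}$$

Since $M'$ is a tensor product of one-qubit matrices, its norm is attained at a unit product vector $\phi(0)$. Apply the factors continuously, so that $\phi'=(w\cdot S)\phi$ with piecewise constant unit $w\in\mathbb C^d$, for total time at most $J^{31}$. Let $y(\tau)$ be the expectation of $S$ in the normalized state $\hat\phi(\tau)$, which remains a product state. For real $t$,

$$(\log\|\phi\|)'=\operatorname{Re}w\cdot y,\qquad t\cdot y'=2\operatorname{Re}\big\langle(t\cdot(S-y))\hat\phi,\;(w\cdot(S-y))\hat\phi\big\rangle.$$

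Lemma 3 and Cauchy–Schwarz give $|y'|\le3\mu(1+\operatorname{dep}(y))$. Since $3\mu|c|J^{31}\le\ln2$, Grönwall's inequality shows that $1+\operatorname{dep}(y)$ at most doubles. Hence $|y(\tau)-y(0)|\le6\mu J^{31}(1+\operatorname{dep}(y(0)))$. Integrating the first equation and using $6\mu J^{62}\le1$ proves (5).

The apex $p$ has depth $0<1$, so Lagrange duality gives $K\ge0$ with

$$\max_{y\in Z}\big(\xi\cdot y-K(\operatorname{dep}(y)-1)\big)=\max_{y\in\operatorname{Cap}}\xi\cdot y.$$

Evaluating the left side at $p$ shows that $K\le|\xi|$. Up to a scalar, $Me^{-(K+1)N}$ is therefore a product of length at most $J^{31}$. By (5), its norm is at most $\exp(1-K+\max_{\operatorname{Cap}}\xi\cdot y)$. Multiply this by $\|e^{(K+1)N}\Pi\|\le e^{K+1}$. ∎

### C.2 A resolution of the identity

Set $m=J^{27}$, $\Lambda=3e^7m$ and $\varepsilon_0=2^{-J^3}$. For $s$ in the grid $(\pi/\Lambda)\mathbb Z^d$, define the *filter*

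$$F_s=\frac1{(2\Lambda)^d}\int_{[-\Lambda,\Lambda]^d}f(t)\,e^{it\cdot(S-s)}\,dt,\qquad f(t)=\prod_{a=1}^d\Big(1-\frac{t_a^2}{\Lambda^2}\Big)^m.$$

Each $F_s$ is Hermitian. It is a combination of unitaries $e^{it\cdot S}$ with total weight at most 1, so $\|F_s\|\le1$. The $F_s$ are the Fourier coefficients of $f(t)e^{it\cdot S}$, whose periodic extension is of class $C^{m-1}$. Evaluating its absolutely convergent Fourier series at $t=0$ gives $\sum_sF_s=I$.

Call $s$ *near* if $|s-p|\le6$, and *far* otherwise. At most $(8\Lambda)^d$ grid points are near.

**Lemma 5.**

(a) *Let $s$ be near, let $M$ have length at most $J^{29}$ and real part $\xi$, and let $\zeta\in\mathbb R^d$ satisfy $|\zeta|\le m$. Then*
$$\|MF_s\Pi\|\le e^22^d\exp\Big(\frac{|\zeta|^2}{m}+\max_{y\in\operatorname{Cap}}(\xi-\zeta)\cdot(y-s)\Big).$$

(b) *If $s$ is near and $u$ is a real unit vector, then $\|\mathbf 1[u\cdot(S-s)>\rho]\,F_s\Pi\|\le\varepsilon_0$.*

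(c) *If $s$ is near and $\operatorname{dist}(s,\operatorname{Cap})>\rho$, then $\|F_s\Pi\|\le\varepsilon_0$.*

(d) *$\sum_{s\text{ far}}\|F_s\Pi\|\le\varepsilon_0$.*

*Proof.* We use the elementary bounds

$$|1-(x+iy)^2|\le1+y^2\quad(x^2+2y^2\le2),\qquad|1-(\pm1+iy)^2|\le3|y|\quad(|y|\le1). \tag{6}$$

(a) The integrand is entire. In coordinate $a$, deform $[-\Lambda,\Lambda]$ into the horizontal segment at height $\zeta_a$ together with two vertical sides. On the horizontal segment, the $a$-th factor of $f$ is at most $e^{\zeta_a^2/m}$ in modulus. On the sides it is at most $(3m/\Lambda)^m=e^{-7m}$, and their total length is at most $2\Lambda$.

The product $Me^{it\cdot(S-s)}$ has length at most $J^{30}$ and real part $\xi-\operatorname{Im}t$, so Lemma 4 applies. On the cap, $|y-s|\le7$. Each coordinate lying on a side therefore raises the exponent in Lemma 4 by at most $7m$ over its value at $\operatorname{Im}t=\zeta$. The factor $e^{-7m}$ cancels this increase. Sum over the $2^d$ choices of which coordinates lie on sides.

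(b) Put $T=\rho m/2$. The norm is at most $e^{-\rho T}\|e^{Tu\cdot(S-s)}F_s\Pi\|$. Part (a), with $\zeta=\xi=Tu$, bounds this by $e^22^de^{-\rho^2m/4}\le\varepsilon_0$.

(c) Choose a unit $u$ with $u\cdot(y-s)\le-\rho$ on the cap. Apply (a) with $M=I$ and $\zeta=-Tu$ to obtain the same bound.

(d) Let $u=(s-p)/|s-p|$ and $\Phi(t)=f(t)e^{it\cdot(S-p)}\Pi$. Integrate by parts $m$ times in direction $u$. All boundary terms vanish, so $\|F_s\Pi\|\le|s-p|^{-m}\sup_t\|\partial_u^m\Phi(t)\|$.

For complex $z$ with $|z|=m$, Lemma 4 and (6) give $\|\Phi(t+zu)\|\le e^2e^{1.01m}\le e^23^m$. Cauchy's estimate and $m!\le m^m$ then yield $\|F_s\Pi\|\le e^2(3/|s-p|)^m$. At most $(8\cdot2^j\Lambda)^d$ grid points satisfy $|s-p|\le6\cdot2^{j+1}$. Summing over dyadic shells gives at most $2e^2(8\Lambda)^d2^{-m}\le\varepsilon_0$. ∎

## Appendix D. Interior Points Carry Negligible Weight

We keep the coordinates of Appendix C. Let $\psi$ be a unit eigenvector of $H$ with eigenvalue $\lambda=\lambda_{\max}(H)$. The *exterior* consists of the environment and the qubits outside $B$.

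Throughout this appendix, fix a grid point $s$ with

$$\operatorname{dist}(s,\operatorname{Cap})\le\rho,\qquad s+\rho\mathbb B\subseteq Z. \tag{7}$$

The first lemma shows that the negative part of $G$ cannot dominate near such a point. This is what allows couplings of either sign.

**Lemma 6.** *With $\vartheta=\rho/(2d)$, we have $\lambda_{\max}(G)\ge\vartheta^2\|G\|$.*

*Proof.* Let $u$ be a unit eigenvector for $\lambda_{\min}(G)$. By (7), we can write $s\pm\rho u=\sum_{i\in B}A_ix_i^\pm$ with $|x_i^\pm|\le1$. Put $w_i=A_i(x_i^+-x_i^-)$, so that $\sum_iw_i=2\rho u$.

Choose $x_i^+$ or $x_i^-$ at each qubit, and also form the complementary choice. The two resulting points of $Z$ sum to $2s$. Their depths are nonnegative and sum to $2\operatorname{dep}(s)\le4$. By (3), $|\sum_i\pm w_i|\le4$ for all signs. Choosing the signs separately for each coordinate gives $\sum_i|w_i|\le4d$.

Since $\sum_iu\cdot w_i=2\rho$, some nonzero $w_i$ satisfies $u\cdot w_i\ge\vartheta|w_i|$. Let $w=w_i/|w_i|$. Because $A_i^\top GA_i\succ0$,

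$$0<w^\top Gw\le\lambda_{\min}(G)(u\cdot w)^2+\lambda_{\max}(G)\big(1-(u\cdot w)^2\big).$$

Thus $\lambda_{\max}(G)>0$. If $\lambda_{\min}(G)<0$, the same inequality gives $\lambda_{\max}(G)\ge\vartheta^2|\lambda_{\min}(G)|$. ∎

**Lemma 7.** *Let $U$ be a product of at most $J+1$ unitaries. Suppose each is the tensor product of an exterior unitary and some $e^{it\cdot S}$ with $|t|\le2\sqrt d\,\Lambda$. Then $\|\Pi F_sU\psi\|\le2^{O(J)}\varepsilon_0$.*

*Proof.* *Step 1: Bounds on the exterior operators.* Put $Y=S-s$ and expand

$$H=H_1+\sum_aC'_aY_a+\sum_{a,b}G_{ab}Y_aY_b,$$

where $H_1$ and the $C_a'$ are Hermitian exterior operators. Set $D=\lambda-H_1$.

For $|y|\le\rho$, write $s+y=\sum_iA_ix_i$ with $|x_i|\le1$. Take the mixed product state on $B$ with Bloch vectors $x_i$, and put $G_i=A_i^\top GA_i\succeq\gamma I_3$. In this state $\langle Y\rangle=y$, and

$$\Big\langle\sum_{a,b}G_{ab}Y_aY_b\Big\rangle=y^\top Gy+\sum_{i\in B}\big(\operatorname{tr}G_i-x_i^\top G_ix_i\big)\ge y^\top Gy+\gamma.$$

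Taking the partial expectation of $\lambda-H\succeq0$ in this state gives

$$D\succeq C'\cdot y+y^\top Gy+\gamma\qquad(|y|\le\rho). \tag{8}$$

In particular, $D\succeq\gamma$. Averaging (8) over $\pm y$ and using Lemma 6 gives $D\succeq\rho^2\vartheta^2\|G\|$. Taking $y$ along a coordinate axis in (8) then gives $\pm\rho C'_a\preceq(1+\vartheta^{-2})D$. Therefore

$$\|D^{-1/2}C_a'D^{-1/2}\|\le\frac2{\rho\vartheta^2},\qquad\|G_{ab}D^{-1}\|\le\frac1{\rho^2\vartheta^2}. \tag{9}$$

*Step 2: Iterating the eigenvalue equation.* The vector $\psi'=D^{1/2}\psi$ is fixed by

$$\mathcal T=\sum_aD^{-1/2}C'_aD^{-1/2}\,Y_a+\sum_{a,b}G_{ab}D^{-1}\,Y_aY_b.$$

Moreover, $\|\psi'\|^2=\langle\psi,(H-H_1)\psi\rangle\le2^{O(L)}$. To see this, return to the original coordinates, where $|s|\le2n$ and $H_0$ cancels in $H-H_1$.

Let $\chi=J^{10}$, and assign the weight $\chi^{-1}$ to each factor $Y_a$. By (9), the weighted coefficient norms in $\mathcal T$ sum to at most

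$$\frac{2d}{\rho\vartheta^2\chi}+\frac{d^2}{\rho^2\vartheta^2\chi^2}\le\frac12.$$

Exterior operators commute with $Y$. Expanding $\psi=D^{-1/2}\mathcal T^{J^3}\psi'$ therefore gives

$$\psi=\sum_wE_wY^w\psi',\qquad\sum_w\|E_w\|\chi^{-|w|}\le\gamma^{-1/2}\varepsilon_0. \tag{10}$$

Here the $E_w$ are exterior operators, and each $Y^w$ is a word in $Y_1,\dots,Y_d$ with $|w|\le2J^3$ letters.

*Step 3: Words are small after filtering.* Let $U_B$ be the factor of $U$ acting on $B$. The operator $Y_a$ is the average of $z^{-1}e^{zY_a}$ over the circle $|z|=\chi$. Thus $(Y^w)^\dagger U_B^\dagger$ equals $\chi^{-|w|}$ times an average of products $M$ multiplied by phases. Each $M$ has length at most $J^{29}$, and its real part satisfies $|\xi|\le2J^{13}$. Lemma 5(a) with $\zeta=\xi$ gives

$$\|\Pi F_sU_BY^w\|=\|(Y^w)^\dagger U_B^\dagger F_s\Pi\|\le e^32^d\chi^{-|w|}.$$

Substituting (10) proves the lemma. ∎

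## Appendix E. Proof of Theorem 1

*Step 1: Running time.* The net can be constructed with $(nJ)^{O(d)}$ points, and the tree has depth at most $J$. Each leaf contributes at most $2^d(n+1)^{(J+1)\eta^{-2}}$ states. The total time is $\exp(\mathrm{poly}(J))$, as required.

*Step 2: Splitting the eigenvector.* We attach vectors to calls of Explore, and a call may receive several vectors. A vector $v$ at depth $j$ will be obtained from $\psi$ by applying one filter of each proper ancestor, in order. In particular, $\|v\|\le1$. It will satisfy

$$\|\mathbf 1[N_{B^-,c}>1]\,v\|\le j\varepsilon_0. \tag{11}$$

At the root we take $v=\psi$, for which (11) holds because $c=0$.

Consider $v$ at a non-leaf call, in the coordinates of Appendix C. The operators $N_{B,c}\preceq N_{B^-,c}$ commute, so $\|(I-\Pi)v\|\le j\varepsilon_0$. Write $v=\sum_sF_sv$ and divide the grid into four classes.

(i) *Far points.* We have $\|\sum_{\text{far}}F_s\|\le1+(8\Lambda)^d$, because the near filters are contractions and all filters sum to $I$. By Lemma 5(d), the far terms sum to a vector of norm at most $2^{O(J\log J)}\varepsilon_0$. We discard it.

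(ii) *Near points farther than $\rho$ from the cap.* By Lemma 5(c), $\|F_sv\|\le(j+1)\varepsilon_0$. We discard these terms.

(iii) *Points satisfying (7).* Since $F_s$ is a Hermitian contraction,

$$\|F_sv\|^2=\langle v,F_s^2v\rangle\le j\varepsilon_0+\|\Pi F_s(F_sv)\|.$$

The vector $F_sv$ is a combination of vectors $U\psi$ with total weight at most 1. Each ancestor's unitary factors into a part on $B$ and an exterior part. By Lemma 2(b), its frequency $t$ has norm at most $\sqrt{2d}\,\Lambda$ in the current coordinates. Lemma 7 applies and gives $\|F_sv\|\le2^{O(J)}\sqrt{\varepsilon_0}$. We discard these terms too.

(iv) *Remaining points.* Here $s$ is within $\rho$ of the cap, but $s+\rho\mathbb B\not\subseteq Z$. Hence some unit vector $e_0$ has $\operatorname{dep}_{e_0}(s)<\rho$. The function $e\mapsto\operatorname{dep}_e(s)$ is Lipschitz with constant at most $2n\eta+\rho\le n$. So some $e\in\mathcal E$ has $\operatorname{dep}_e(s)\le2\rho$.

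For this $e$, the function $g$ in (4) has gradient norm $|\tilde c|\le2/\theta$, and

$$g(s)\le(1-\theta)(1+\rho\theta^{-1/2})+2\rho/\theta\le1-\theta/2.$$

Consequently $g\le1-\theta/4$ on $s+\rho\mathbb B$. This ball meets $Z$, so $\kappa<1$ and the algorithm creates the child for $e$. Moreover,

$$\mathbf 1[N_{B,c'}>1]=\mathbf 1[g(S)>1]\preceq\mathbf 1\big[-\tilde c\cdot(S-s)/|\tilde c|>\rho\big].$$

By Lemma 5(b), the vector $F_sv$ satisfies (11) for this child, with $j+1$ in place of $j$. We attach it there.

*Step 3: Leaves.* At each call, let $\Pi_{\rm ret}$ project onto the states with at most $\eta^{-2}$ flips in the block retired there. Lemma 2(c) and (11) give $\|(I-\Pi_{\rm ret})v\|\le J\varepsilon_0$. All later filters are contractions acting outside this block, so the same bound holds for every descendant of $v$. The blocks along a path are disjoint, so their projectors commute. Every vector at a leaf is therefore within $(J+1)J\varepsilon_0$ of $\mathcal W:=\mathcal H_0\otimes\operatorname{span}\mathcal S$.

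Each vector has at most $(8\Lambda)^d$ children, so there are $2^{O(J^2\log J)}$ vectors in total. The eigenvector $\psi$ is the sum of the leaf vectors and the discarded terms. Hence

$$\operatorname{dist}(\psi,\mathcal W)\le2^{O(J^2\log J)}\sqrt{\varepsilon_0}\le2^{-J^3/3}.$$

*Step 4: Energy.* Write $\psi=\varphi+\psi_\perp$, where $\varphi$ is the orthogonal projection of $\psi$ onto $\mathcal W$. Put $V=H-H_0\otimes I$, so that $\|V\|\le2^{O(L)}$. The projection commutes with $H_0\otimes I$, and $(\lambda-H)\psi=0$. Thus

$$\langle\varphi,(\lambda-H)\varphi\rangle=\langle\psi_\perp,(\lambda-H)\psi_\perp\rangle=\langle\psi_\perp,V\psi\rangle-\langle\psi_\perp,V\psi_\perp\rangle\le2\|V\|\,\|\psi_\perp\|.$$

After normalizing $\varphi$, the energy loss is at most $\varepsilon/3$. Passing back to the original Hamiltonian costs at most $2\varepsilon/3$, by Lemma 1(c). ∎

## Appendix F. Proof of Theorem 4

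We reduce from maximum independent set on a graph with vertex set $[k]$. In this proof, $O^*(\cdot)$ hides factors polynomial in $k$.

*Construction.* Orient each edge from its smaller endpoint to its larger one. Choose positive integers $u_1,\dots,u_k=O^*(1)$ with $\sum_vz_vu_v\ne0$ for every nonzero integer vector $z$ satisfying $\|z\|_1\le6$. A greedy choice works, because each step excludes only polynomially many values. Introduce three kinds of qubits:

- a *vertex* qubit of weight $u_v$ for each $v$;
- an *ancilla* of weight $u_v-u_w$ for each arc $(v,w)$;
- a *slack* qubit of weight $-2^j$ for each integer $0\le j\le\log_2\sum_vu_v$.

Write $u_i$ for the weight of qubit $i$, and $\hat x_i=|1\rangle\langle1|_i$. Define

$$U=\sum_iu_i\hat x_i,\qquad N_{\rm anc}=\sum_{i\text{ ancilla}}\hat x_i,\qquad\ell=\sum_v\hat x_v-\sum_{(v,w)}\hat x_v.$$

Let $X=\sum_i\alpha_iX_i$, where $X_i$ is the bit flip and the sum runs over vertex qubits and ancillas. Set $\alpha_v=1$ for vertices. For the ancilla $a$ of the arc $(v,w)$, set

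$$\alpha_a^{-1}=2\big[(u_au_v)^{-2}+(u_au_w)^{-2}+(u_vu_w)^{-2}\big].$$

For a small $g>0$, consider

$$H=-U^2+gX-g^{5/2}N_{\rm anc}+g^{7/2}\ell.$$

Up to a known constant, this has the form (1) with $Q$ negative semidefinite of rank one.

*Flips that preserve $U$.* By the choice of weights, flipping one or two distinct non-slack qubits always changes $U$. Now start from a basis state with all ancillas equal to 0, and flip three distinct non-slack qubits. If $U$ is preserved, the resulting integer combination of the $u_v$ vanishes identically. Summing its coefficients shows that the number of flipped vertex qubits is even. Three raised ancillas would form a directed cycle, which is impossible. The only remaining move raises an ancilla $(v,w)$, lowers $v$ and raises $w$.

*First elimination.* We use the following Schur complement identity. If the top eigenvalue $\lambda$ of $\begin{pmatrix}A&B^\dagger\\B&D\end{pmatrix}$ exceeds $\lambda_{\max}(D)$, then $\lambda=\lambda_{\max}(A+B^\dagger(\lambda-D)^{-1}B)$.

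Split the space into $\ker U$, with projector $P$, and its orthogonal complement. Take $U^{-2}$ to be zero on $\ker U$. We have $PXP=0$, and $D\preceq-\frac12$ for small $g$. Hence $\lambda=O^*(g^2)$, and expanding the inverse gives

$$\lambda_{\max}(H)=c_0g^2+\lambda_{\max}\big(-g^{5/2}N_{\rm anc}+g^3T+g^{7/2}\ell\big)+O^*(g^4).$$

The operator on the right acts on $\ker U$. Here $T=PXU^{-2}XU^{-2}XP$, and $PXU^{-2}XP=c_0P$ with $c_0=\sum_i\alpha_i^2/u_i^2$.

*Second elimination.* Each $x\in\{0,1\}^k$ extends to exactly one basis state of $\ker U$ with all ancillas equal to 0. The operator $T$ sends this state to a sum of one-ancilla states, with one term for each arc satisfying $x_v=1$ and $x_w=0$. Summing over the six orders of the flips shows that each coefficient is 1, by the choice of $\alpha_a$. Distinct pairs of an assignment and an arc give distinct basis states.

Apply the Schur identity again, splitting off the states with no raised ancilla. Now $B=O^*(g^3)$, $D=-g^{5/2}N_{\rm anc}+O^*(g^3)$, and the top eigenvalue is $O^*(g^{7/2})$. We obtain

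$$\lambda_{\max}(H)=c_0g^2+g^{7/2}\max_x\Big[\ell(x)+\sum_{(v,w)}x_v(1-x_w)\Big]+O^*(g^4).$$

The bracket equals $\sum_vx_v-\sum_{(v,w)}x_vx_w$, whose maximum is the independence number. Take $g=t^{-2}$ for a sufficiently large integer $t=O^*(1)$. All coefficients are then rational and polynomially bounded, and an estimate with error $g^{7/2}/4$ determines the independence number. ∎
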